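# A de Finetti Theorem for Sequential Outer Probability Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Outer probability measures (OPMs) include probability distributions, possibility measures and their combinations. We study models built by chaining one-step predictive OPMs, under the symmetry that skipping an observation does not change the predictions. If randomness persists in the long run, in a sense defined below, such a model is a mixture of i.i.d. OPM models, on any sample space. Suppose further that the sample space is compact, the model has full support, and its predictions satisfy a continuity condition that is automatic on finite spaces. Then only two cases remain. Either the predictions freeze once the data cover the sample space at a fixed resolution, or the model is the $L^p$ norm of an ordinary Bayesian model. In particular, such a model whose imprecision vanishes uniformly as data accumulate is exactly Bayesian from the start.

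## Overview & Contributions

**Bayesian Inference:** A Bayesian model for repeated experiments has two properties that can be stated without mentioning a parameter.

- It is *sequential*: the joint law is obtained by chaining one-step predictions. This is why decisions that are optimal after the data are also optimal before them.
- It is *spreadable*: all subsequences of observations have the same law.

By the theorems of de Finetti and Ryll-Nardzewski [1, 2], every probability law with these properties is a mixture of i.i.d. laws. This is the classical justification for the prior and the likelihood.

**Decoupling EU and AU:** Hieu, Houssineau, Chada and Delande [3] describe epistemic uncertainty (EU) by possibility functions and aleatoric uncertainty (AU) by probabilities, and combine the two in OPMs. They show that several asymptotic properties of Bayesian inference survive this change. We ask which OPM models retain the two properties above, and whether any of them can hold EU as an imprecision that the data gradually remove.

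**Contributions:** For sequential OPM models, we prove the following.

1. A de Finetti theorem. On any measurable space, a spreadable model with persistent randomness is a mixture of i.i.d. OPM models (Theorem 1).
2. A classification. If the model is also regular (compact sample space, full support, continuity in the data), then it either stops learning or is a Bayesian model tempered by one exponent $p\in[1,\infty)$ (Theorem 2).
3. Regular exchangeable models are tempered Bayesian models or possibility measures, with no persistence assumption (Theorem 3).
4. A regular spreadable model whose imprecision vanishes uniformly is Bayesian (Corollary 1).

**Earlier Work:** Existing de Finetti theorems for imprecise probabilities assume a form of permutation invariance [4, 5]. The closest work is that of Epstein and Seo [6]. They showed that permutation invariance and dynamic consistency leave essentially no room for ambiguity, through separability arguments in the tradition of Gorman [7]. Theorem 3 is a relative of their result that also covers possibility measures.

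Permutation invariance, however, already excludes the basic imprecise i.i.d. models of Epstein and Schneider [8] and Peng [9]. Spreadability admits these models and all their mixtures. Our main results, Theorems 1 and 2, concern this weaker symmetry. They show that learning itself forces the Bayesian form.

The martingale view of spreadability is classical [2] and is related to martingale posteriors [10]. The last step of our classification is Bohnenblust's characterisation of $L^p$ norms [11], whose short proof we repeat. Kupper and Schachermayer [12] obtain a related rigidity for risk measures, assuming invariance in law under a given probability. Houssineau and Chérief-Abdellatif [13] axiomatise the possibilistic update, taking the possibilistic representation as given.

## OPMs & Sequential Models

Let $\mathsf X$ be a measurable space. All test functions are bounded, measurable and non-negative.

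**Definition (OPM):** An OPM is a functional $Q$ on test functions that is monotone, subadditive and positively homogeneous, with $Q(1)=1$. The *credibility* of a set $A$ is $Q(A)=Q(\mathbf 1_A)$.

Examples are expectations, possibility measures $u\mapsto\sup_x f(x)u(x)$, and the combinations $u\mapsto\sup_\theta f(\theta)\int u\,dP_\theta$, where $\sup f=1$. Every OPM satisfies

$$|Q(u)-Q(v)|\le Q(|u-v|)\le\|u-v\|_\infty. \tag{1}$$

**Definition (Sequential Model):** A *history* is a finite sequence $h\in\mathsf X^n$, $n\ge0$. A sequential model assigns an OPM $Q_h$ on $\mathsf X$ to each history, such that $h\mapsto Q_h(\Phi(h,\cdot))$ is measurable for every test function $\Phi$. The OPM of the future given $h$ is defined recursively by

$$\bar P_h(\varphi)=Q_h\big(y\mapsto\bar P_{hy}(\varphi(y,\cdot))\big), \tag{2}$$

starting from $\bar P_h(c)=c$ for constants. The *joint OPM* is $\bar P=\bar P_\varnothing$.

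Appending unused arguments to $\varphi$ does not change its value. Iterating (2) gives, for histories of any fixed length,

$$\bar P(\Phi)=\bar P\big(h\mapsto\bar P_h(\Phi(h,\cdot))\big). \tag{3}$$

⟶ Recursion (2) expresses dynamic consistency: a loss that is preferred after every value of the next observation is also preferred before it.

**Definition (Spreadability):** A sequential model is *spreadable* if, for all $h$ and $\varphi$,

$$\bar P_h(\varphi)=Q_h\big(y\mapsto\bar P_{hy}(\varphi)\big). \tag{4}$$

By (3), the value $\bar P(\varphi(x_{i_1},\dots,x_{i_k}))$ is then the same for all $i_1<\dots<i_k$. On a finite space where every history has positive credibility, this invariance is equivalent to (4). A model is *exchangeable* if $\bar P(\varphi)$ is unchanged when the arguments of $\varphi$ are permuted.

**Example (Coin Toss):** Let $Q_h(u)=\max_{1/3\le a\le2/3}\{au(\mathrm H)+(1-a)u(\mathrm T)\}$ for all $h$. This i.i.d. model is spreadable but not exchangeable. The function equal to $1,0,1,3$ at HH, HT, TH, TT has value $16/9$, and value $15/9$ when the two tosses are swapped.

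**Definition (Persistent Randomness):** Randomness *persists* if for every $\varepsilon>0$ there are $\delta>0$ and $m$ such that, for all measurable $A$ and all $h$ of length at least $m$,

$$Q_h(A)\ge\varepsilon\implies Q_h(A^c)\le1-\delta.$$

⟶ In the long run, it is not fully credible that a plausible event will be avoided. This holds for all probabilistic models, for the coin above, and whenever $Q_h(A)+Q_h(A^c)\to1$ uniformly.

**Definition (Regularity):** A sequential model is *regular* if $\mathsf X$ is a compact metric space with at least two points, equipped with its Borel sets, and:

1. Every non-empty open subset of $\mathsf X^n$ has positive credibility under $\bar P$.
2. For all $n$ and $\varepsilon>0$ there is $r(n,\varepsilon)>0$ such that $\bar P_h(\varphi)\le e^\varepsilon\bar P_{h'}(\varphi)$ for every $\varphi$, whenever $h,h'\in\mathsf X^n$ are within distance $r(n,\varepsilon)$.

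We use the maximum metric on $\mathsf X^n$, and balls are open. Condition 2 is automatic when $\mathsf X$ is finite.

## Important Notations

| Notation | Meaning |
|---|---|
| $\varphi\otimes\psi$ | The function $(x,x')\mapsto\varphi(x)\psi(x')$ of two consecutive blocks of observations |
| Simple function on $\mathsf X^n$ | A function constant on the cells of $\mathcal A^n$, for a finite measurable partition $\mathcal A$ of $\mathsf X$ |
| $\mathcal E_n$ | Uniform limits of non-negative simple functions on $\mathsf X^n$ |
| $\mathcal O$ | The OPMs on $\mathsf X$, with the topology of pointwise convergence |
| $Q^n(\varphi)$, or $\widehat\varphi(Q)$ | The value of $\varphi\in\mathcal E_n$ under (2) when $Q_h=Q$ for all $h$ |

*Table 1.* The class $\mathcal E_1$ contains all test functions on $\mathsf X$. For compact metric $\mathsf X$, the class $\mathcal E_n$ contains all continuous test functions.

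The space $\mathcal O$ is compact by Tychonoff's theorem. By (1) and induction, $\widehat\varphi$ is continuous on $\mathcal O$. Homogeneity gives

$$\widehat{\varphi\otimes\psi}=\widehat\varphi\,\widehat\psi. \tag{5}$$

## de Finetti Theorem

**Theorem 1 (de Finetti):** Consider a sequential model on any measurable space, and suppose that:

1. The model is spreadable.
2. Randomness persists.

Then there are a compact set $K\subset\mathcal O$ and an OPM $\bar\Pi$, defined on the non-negative continuous functions on $K$, such that

$$\bar P(\varphi)=\bar\Pi\big(Q\mapsto Q^n(\varphi)\big)\qquad\text{for all }n\text{ and all }\varphi\in\mathcal E_n. \tag{6}$$

Every $Q\in K$ has two further properties:

- (i) There is a net of histories $h_i$, with lengths tending to infinity, such that $\bar P_{h_i}(\varphi)\to Q^n(\varphi)$ for all $n$ and $\varphi\in\mathcal E_n$.
- (ii) If $Q(A)>0$, then $Q(A^c)<1$.

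⟶ A parameter and a prior emerge from the symmetry. At this stage, both may be non-additive.

## Classification of the Models that Learn

**Definition (Tempered Bayesian Model):** A regular model is *tempered Bayesian* with exponent $p\in[1,\infty)$ if there is a probability $\pi$ on the probability measures on $\mathsf X$ such that, for all $n$ and all continuous test functions $\varphi$ on $\mathsf X^n$,

$$\bar P(\varphi)=\Big(\iint\varphi^p\,dP^{\otimes n}\,\pi(dP)\Big)^{1/p}. \tag{7}$$

It is *Bayesian* if $p=1$. By (3), for continuous $u$ the quantity $Q_h(u)^p$ is then a version of the Bayesian predictive expectation of $u^p$.

**Theorem 2 (Classification):** Consider a sequential model, and suppose that:

1. The model is spreadable.
2. Randomness persists.
3. The model is regular.

Then at least one of the following holds:

- (a) The model is tempered Bayesian.
- (b) There are an OPM $Q$ and $r>0$ such that $Q_h=Q$ whenever every point of $\mathsf X$ is within distance $r$ of an entry of $h$.

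In case (b), if $\mathsf X$ is connected then $Q_h=Q$ for every history. If $\mathsf X$ is finite, then $Q_h=Q$ as soon as every outcome has occurred.

⟶ Take $\mathsf X$ finite. A model satisfying these conditions that keeps learning gives credibility $a^{1/p}$ to an event of Bayesian predictive probability $a$. Its imprecision is a fixed function of $a$ and says nothing more about how much data has been seen. Conversely, every model (7) with full support on a finite space satisfies the three conditions.

On finite spaces, persistence follows from a condition that involves no uniformity.

**Proposition (Finite Spaces):** Let $\mathsf X$ be finite with at least two points. Consider a spreadable model in which every $Q_h$ is strictly increasing, meaning that $Q_h(u)<Q_h(v)$ whenever $u\le v$ and $u\ne v$. If the history $g$ contains every outcome, then the continuation $(Q_{gh})_h$ satisfies the three conditions of Theorem 2.

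## Exchangeable Models

**Theorem 3 (Exchangeable Case):** A regular exchangeable sequential model is either tempered Bayesian or possibilistic. The latter means that for each $n$ there is a symmetric possibility function $f_n$ on $\mathsf X^n$ such that $\bar P(\varphi)=\sup f_n\varphi$ for all continuous test functions $\varphi$.

⟶ Probability and possibility are the endpoints $p=1$ and $p=\infty$ of a single family.

## Decoupling EU and AU

**Corollary 1 (Vanishing Imprecision):** Consider a regular spreadable sequential model such that

$$\sup_{h\in\mathsf X^n}\ \sup_A\ \big\{Q_h(A)+Q_h(A^c)-1\big\}\longrightarrow0\quad\text{as }n\to\infty.$$

Then every $Q_h$ is additive, including the initial one, and the model is Bayesian.

**Corollary 2 (Credal Sets):** In addition to the conditions of Theorem 2, suppose that $Q_\varnothing$ is the upper expectation of a set of probabilities. Then the model is Bayesian or satisfies (b).

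**Corollary 3 (Possibilistic Prior, Probabilistic Likelihood):** Let $\mathsf X$ be finite with at least two points, let $f$ be a possibility function, and suppose that

$$\bar P(\varphi)=\sup_\theta f(\theta)\int\varphi\,dP_\theta^{\otimes n}$$

gives positive credibility to every history. Then $\bar P$ is the joint OPM of a sequential model if and only if $P_\theta$ is the same for all $\theta$ with $f(\theta)>0$.

⟶ Corollary 3 concerns the model behind the Bernstein–von Mises theorem of [3], and it does not contradict that theorem. It shows that this model gives up dynamic consistency. By Corollary 1, no other regular spreadable OPM model can keep dynamic consistency while representing EU as uniformly vanishing imprecision.

## Role of the Assumptions

**Example (Persistence Is Needed):** On $\{0,1,2\}$, let $k$ be the number of non-zero entries of $h$, and put

$$Q_h(u)=\max\Big\{u(0),\ \frac{u(1)+u(2)}{2(1+k)}\Big\}.$$

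By induction, $\bar P_h(\varphi)$ depends only on $k$ and is non-increasing in $k$. Hence (4) holds, and the model is regular.

For $A=\{1,2\}$ we have $\bar P(A)=1$ and $\bar P(A\times A)=1/2$. A representation (6) would give $2\bar P(A)\le1+\bar P(A\times A)$, because $2t\le1+t^2$. So there is no such representation. Case (b) fails since the predictions never freeze. Case (a) also fails: the values of $Q_\varnothing$ on $\{1\}$, $\{2\}$ and $A$ force $p=1$, while $Q_\varnothing(\{0\})=1$.

**Example (Learning Before Freezing):** On $\{0,1,2\}$, let $Q(u)=\frac12u(0)+\frac12R(u)$, where $R$ is the imprecise coin above on $\{1,2\}$. Put $Q_h=Q$ if $h$ has a non-zero entry. If $h$ consists of $n$ zeros, put

$$Q_h(u)=a_nu(0)+(1-a_n)Q(u),\qquad a_n=\frac{2^n}{2^n+1}.$$

For such $h$, induction gives $\bar P_h(\varphi)=a_n\varphi(0,\dots,0)+(1-a_n)\widehat\varphi(Q)$. The conditions of Theorem 2 hold, but the model is neither i.i.d. nor tempered Bayesian. The initial phase in (b) therefore cannot be removed.

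**Example (Full Support Is Needed):** On $\{0,1\}$, let $Q_\varnothing(u)=\max u$ and let every later observation repeat the first. This model is spreadable and its imprecision vanishes after one step, but it is not Bayesian.

We do not classify models outside the regular class, which excludes non-compact sample spaces. Only Theorem 1 applies to them.

## Proof of the de Finetti Theorem

Consider any spreadable model. Fix a finite partition $\mathcal A$, integers $n\ge1$ and $m\ge0$, and $\varepsilon,\delta\in(0,1)$. Let $\mathcal F$ be the set of functions $\mathsf X^n\to[0,1]$ that are constant on the cells of $\mathcal A^n$. Choose an $\varepsilon$-net $\varphi_1,\dots,\varphi_J$ of $\mathcal F$ in the uniform norm, and put

$$D_h=\big\{y:\ |\bar P_{hy}(\varphi_j)-\bar P_h(\varphi_j)|>\varepsilon\ \text{for some }j\big\}.$$

Call $h$ *calm* if its length is at least $m$ and $Q_h(D_h^c)>1-\delta$. This condition is measurable in $h$. Let $\tau$ be the first $t$ for which $x_{1:t}$ is calm.

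**Lemma 1 (Stopping):**

1. $\bar P(\tau>T)\to0$ as $T\to\infty$.
2. For all $\varphi$ and $T$, we have $\bar P(\varphi)=\bar P\big(x\mapsto\bar P_{x_{1:\tau\wedge T}}(\varphi)\big)$.
3. If $Q_h(D_h)\le\varepsilon$, then $|\bar P_h(\varphi)-\widehat\varphi(Q_h)|\le4n\varepsilon$ for all $\varphi\in\mathcal F$.

*Proof.* For 1, let $G(t)=1+2t-t^2$ and $V(h)=J^{-1}\sum_jG(\bar P_h(\varphi_j))$, so that $1\le V\le2$. For $t,t'\in[0,1]$,

$$G(t')=t^2+2(1-t)t'+\big[1-(t'-t)^2\big],$$

and all three terms are non-negative. Take $t=\bar P_h(\varphi_j)$ and $t'=\bar P_{hy}(\varphi_j)$, and average over $j$. With $\kappa=\varepsilon^2/J$, the averaged bracket is at most $1-\kappa+\kappa\mathbf 1_{D_h^c}(y)$. Applying $Q_h$, and using subadditivity and (4), gives

$$Q_h\big(y\mapsto V(hy)\big)\le V(h)-\kappa\big(1-Q_h(D_h^c)\big).$$

If $h$ has length at least $m$ and is not calm, the right side is at most $(1-\kappa\delta/2)V(h)$. By (3), the numbers $a_t=\bar P(\mathbf 1_{\{\tau>t\}}V(x_{1:t}))$ therefore satisfy $a_{t+1}\le(1-\kappa\delta/2)a_t$ for $t\ge m$. Since $\bar P(\tau>t)\le a_t$, the claim follows.

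For 2, apply $Q_{x_{1:T-1}}$ in the last coordinate. On $\{\tau<T\}$ the function does not depend on that coordinate. On $\{\tau\ge T\}$, (4) gives $\bar P_{x_{1:T-1}}(\varphi)$. This replaces $T$ by $T-1$, and we continue down to $0$.

For 3, if $y\notin D_h$ then $|\bar P_{hy}(\varphi)-\bar P_h(\varphi)|\le3\varepsilon$ for all $\varphi\in\mathcal F$. By (1) and (2),

$$\big|\bar P_h(\varphi)-Q_h\big(y\mapsto\bar P_h(\varphi(y,\cdot))\big)\big|\le Q_h(3\varepsilon+\mathbf 1_{D_h})\le4\varepsilon.$$

The inner term involves the same history $h$ and one argument fewer. Induction on the number of arguments finishes the proof. ∎

*Proof of Theorem 1.* Direct the pairs $i=(\mathcal A,n)$ by refinement and increasing $n$, and write $\mathcal F_i$ for the corresponding class. Let $S_i$ be the set of histories of length at least $n$ such that

$$|\bar P_h(\varphi)-\widehat\varphi(Q_h)|\le1/n\qquad\text{for all }\varphi\in\mathcal F_i.$$

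Take $\varepsilon=1/(4n^2)$, and take $\delta$ and $m\ge n$ from persistence. A calm history then has $Q_h(D_h)<\varepsilon$, so it lies in $S_i$ by Lemma 1. Choose $T$ with $\bar P(\tau>T)<1/n$. In particular, $S_i$ is not empty.

For continuous $g\ge0$ on $\mathcal O$, define

$$\bar\Pi_i(g)=\bar P\big(\mathbf 1_{\{\tau\le T\}}\,g(Q_{x_{1:\tau}})\big).$$

The argument is measurable because, by the Stone–Weierstrass theorem, $g$ is a uniform limit of polynomials in evaluations $Q(u)$. Lemma 1 and (1) give

$$|\bar\Pi_i(\widehat\varphi)-\bar P(\varphi)|\le2/n\qquad\text{for all }\varphi\in\mathcal F_i.$$

By Tychonoff's theorem, the net $(\bar\Pi_i)$ has a pointwise cluster point $\bar\Pi$. It is an OPM and satisfies (6) for simple functions, hence on $\mathcal E_n$ by (1).

Let $K_i$ be the closure of $\{Q_h:h\in S_i\}$. These non-empty compact sets decrease, and we put $K=\bigcap_iK_i$. If $g$ vanishes on $K$, compactness gives $\sup_{K_i}g\to0$, so $\bar\Pi(g)=0$. By (1), $\bar\Pi(g)$ thus depends only on $g|_K$. Tietze's extension theorem makes $\bar\Pi$ an OPM on $K$.

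Finally, let $Q\in K$. For each $i$ and each neighbourhood of $Q$, choose $h\in S_i$ with $Q_h$ in that neighbourhood. These histories form the net in (i). Persistence along this net, with $0<\varepsilon<Q(A)$, gives (ii). ∎

## Proofs of the Classification Theorems

Throughout this section the model is regular. For a ball $B$, write $\psi_B=\mathbf 1_B/\bar P(B)$. If $B$ is centred at $h\in\mathsf X^n$ and has radius at most $r(n,\varepsilon)$, then (3) gives

$$e^{-\varepsilon}\bar P_h(\varphi)\le\bar P(\psi_B\otimes\varphi)\le e^\varepsilon\bar P_h(\varphi). \tag{8}$$

**Lemma 2 (after Bohnenblust):** Let the model be spreadable or exchangeable. Suppose that one function $H$ satisfies

$$\bar P(u+v)=H\big(\bar P(u),\bar P(v)\big)\quad\text{for all }n\text{ and all }u,v\in\mathcal E_n\text{ with }uv=0. \tag{9}$$

Then either $H(s,t)=(s^p+t^p)^{1/p}$ and the model is tempered Bayesian with exponent $p$, or $H=\max$ and the model is possibilistic. In the second case the functions $f_n$ are symmetric if the model is exchangeable.

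*Proof.* The space $\mathsf X^2$ contains three disjoint balls. Applying (9) to multiples of their indicators shows that $s*t=H(s,t)$ is associative, non-decreasing and homogeneous, and that $\max(s,t)\le s*t\le s+t$.

Let $c_k=1*\dots*1$ with $k$ terms. This sequence is non-decreasing and satisfies $c_{jk}=c_jc_k$. Comparing powers of $k$ with powers of $2$ gives $c_k=k^\gamma$, where $\gamma=\log_2c_2\in[0,1]$. If $\gamma=0$, then $s*t\le c_2\max(s,t)$, so $H=\max$. Otherwise $j^\gamma*k^\gamma=(j+k)^\gamma$, and homogeneity and monotonicity give $s*t=(s^p+t^p)^{1/p}$ with $p=1/\gamma$.

Suppose $p<\infty$. For a simple function $\varphi$ with values $\varphi_C$ on the cells $C$,

$$\bar P(\varphi^{1/p})^p=\sum_C\varphi_C\,\bar P(C)^p.$$

The left side is therefore additive on simple functions, and by approximation on continuous ones. By the Riesz theorem, it is integration against a Borel probability on $\mathsf X^n$. These probabilities are consistent, so they define a law on $\mathsf X^{\mathbb N}$, and this law is invariant under passing to subsequences. The de Finetti–Ryll-Nardzewski theorem states that such a law, on a Borel space, is a mixture of i.i.d. laws [2, Theorem 1.1]. This proves (7).

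Suppose $H=\max$. Let $f_n(h)$ be the infimum of $\bar P(B)$ over the balls centred at $h$. It is symmetric under exchangeability. For continuous $\varphi$, shrinking these balls gives $\bar P(\varphi)\ge\sup f_n\varphi$. Conversely, given $\eta>0$, cover $\mathsf X^n$ by finitely many balls $B$ with $\bar P(B)\sup_B\varphi\le\sup f_n\varphi+\eta$. Making the cover disjoint and applying (9) gives $\bar P(\varphi)\le\sup f_n\varphi+\eta$. ∎

To obtain (9), we look for a quantity that can be revealed either before or after a block of data. Under exchangeability, one extra observation serves. Under spreadability, we use the parameter supplied by Theorem 1.

*Proof of Theorem 3.* Fix distinct $z_0,z_1\in\mathsf X$. Take disjoint balls $B_0,B_1$ around them with radii at most $r(1,\varepsilon)$, and write $\psi^a=\psi_{B_a}$. Put

$$H_\varepsilon(s,t)=Q_\varnothing(s\psi^0+t\psi^1),\qquad\ell^a(h)=Q_h(\psi^a)\quad(h\in\mathsf X^n).$$

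Each $\ell^a$ is continuous. It is also positive: a zero would make it vanish on a ball $B$, giving $\bar P(B\times B_a)=0$.

For $u,v\in\mathcal E_n$ with $uv=0$, (3) and exchangeability give

$$\bar P(u\ell^0+v\ell^1)=\bar P(u\otimes\psi^0+v\otimes\psi^1)=\bar P(\psi^0\otimes u+\psi^1\otimes v).$$

The last term is within a factor $e^\varepsilon$ of $H_\varepsilon(\bar P_{z_0}(u),\bar P_{z_1}(v))$. Taking $v=0$ shows that $\bar P(u\ell^0)$ is within the same factor of $\bar P_{z_0}(u)$, and likewise for $v$.

Now replace $u,v$ by $u/\ell^0,v/\ell^1$. Then $\bar P(u+v)$ is within a factor $e^{2\varepsilon}$ of $H_\varepsilon(\bar P(u),\bar P(v))$. Any pointwise cluster point of $H_\varepsilon$ as $\varepsilon\to0$ satisfies (9), and Lemma 2 applies. ∎

*Proof of Theorem 2.* Take $K$ and $\bar\Pi$ from Theorem 1.

**Step 1: Every prediction is a reweighting of the first.** Let $\mathcal L_n$ be the uniform closure of the functions $\ell_\psi(h)=\bar P_h(\psi)$ on $\mathsf X^n$, where $\bar P(\psi)=1$. Every $\ell\in\mathcal L_n$ satisfies $\bar P(\ell)=1$, by spreadability. It also satisfies $\ell(h)\le e^\varepsilon\ell(h')$ within distance $r(n,\varepsilon)$.

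On a ball $B$ of radius $r(n,1)/2$, these facts give $\ell\le e/\bar P(B)$. The family $\mathcal L_n$ is thus uniformly bounded and equicontinuous, hence compact. Moreover, if $\ell\in\mathcal L_n$ vanishes at a point, it vanishes on the ball of radius $r(n,1)$ around that point.

By (5) and (6), for a test function $u$ on $\mathsf X$ and a ball $B$ around a history $h$,

$$\bar P(\psi_B\otimes u)=\bar P(u\otimes\psi_B)=Q_\varnothing(\ell_{\psi_B}u).$$

Shrink $B$, and use (8) and the compactness of $\mathcal L_1$. This yields $q\in\mathcal L_1$ such that

$$Q_h(u)=Q_\varnothing(qu)\quad\text{for all }u. \tag{10}$$

The OPMs of this form make up a compact set, so every element of $K$ has this form too.

Call $Q\in K$ *positive* if it gives positive credibility to all non-empty open sets. If $Q$ is positive, its weight $q$ has no zero. If it is not, then $q$ has a zero and so vanishes on a ball of radius $r(1,1)$.

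**Step 2: A unique positive element gives (b).** Put $r=r(1,1)/2$. Let the entries of $h$ come within $r$ of every point, and let $B$ be a ball around $h$ of radius at most $r$. By Step 1 and (5), $\widehat\psi_B$ vanishes at every non-positive element of $K$. Since $\bar\Pi(\widehat\psi_B)=1$, there is at least one positive element.

Suppose there is exactly one, $Q$. Then $\widehat\psi_B\,\widehat u=Q(u)\widehat\psi_B$ on $K$, so $\bar P(\psi_B\otimes u)=Q(u)$. Shrinking $B$ gives $Q_h=Q$.

The zero set of any $q\in\mathcal L_1$ is open and closed, and it is not all of $\mathsf X$. If $\mathsf X$ is connected, it is empty. Then $K=\{Q\}$, and the argument applies to every history.

It remains to prove (a) when $K$ has two positive elements.

**Step 3: A positive $Q\in K$ dominates no other element of $K$.** Suppose $Q'\in K$ and $Q'\le Q$. By (10), $Q'(u)=Q(\rho u)$ for a continuous $\rho\ge0$.

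If $A=\{\rho>1+\eta\}$ were non-empty for some $\eta>0$, we would have $Q'(A)>Q(A)$. Hence $\rho\le1$. If $A=\{\rho<1-\eta\}$ were non-empty, property (ii) of Theorem 1 would give

$$1=Q'(1)=Q(\rho)\le1-\eta+\eta\,Q(A^c)<1.$$

Hence $\rho=1$ and $Q'=Q$.

**Step 4: Test functions can isolate a positive $Q\in K$.** Take the histories $h_i$ from property (i). Let $\psi_i=\psi_{B_i}$, where the ball $B_i$ around $h_i$ is small enough that $\varepsilon$ in (8) tends to $0$. With $b_i=\widehat\psi_i$, we have

$$\bar\Pi(b_i)=1,\qquad\bar\Pi(b_i\widehat\varphi)\to\widehat\varphi(Q)\quad\text{for all }n\text{ and }\varphi\in\mathcal E_n.$$

We claim that

$$\bar\Pi(b_ig)\to0\quad\text{for every continuous }g\ge0\text{ on }K\text{ with }g(Q)=0. \tag{11}$$

Fix $\eta>0$. By Step 3 and rescaling, each $Q'\ne Q$ in $K$ has a test function $v$ with $Q(v)<1<Q'(v)$. By compactness, $\{g\ge\eta\}$ is covered by finitely many sets $\{\widehat v_j>1\}$ with $Q(v_j)<1$. Hence $g\le\eta+\|g\|_\infty\sum_j\widehat v_j^{\,k}$ for every integer $k\ge1$. By (5),

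$$\limsup_i\bar\Pi(b_ig)\le\eta+\|g\|_\infty\sum_jQ(v_j)^k.$$

Letting $k\to\infty$ and then $\eta\to0$ proves (11).

**Step 5: Two positive elements give (9).** Let $R_0\ne R_1$ be positive elements of $K$. Take the corresponding nets $\psi_i^a$ and $b_i^a$ from Step 4, on a common directed set.

Choose a continuous $g:K\to[0,1]$ with $g(R_0)=0$ and $g(R_1)=1$. Since $\min(b_i^0,b_i^1)\le b_i^0g+b_i^1(1-g)$, (11) gives

$$\bar\Pi\big(\min(b_i^0,b_i^1)\big)\to0. \tag{12}$$

By compactness, pass to a subnet along which $\bar\Pi(sb_i^0+tb_i^1)\to H(s,t)$ for all $s,t\ge0$, and $\ell_{\psi_i^a}\to\ell^a$ in $\mathcal L_n$ for every $n$. Note that $H(s,0)=H(0,s)=s$.

Let $u,v\in\mathcal E_n$ with $uv=0$. Evaluating $\bar P(u\otimes\psi_i^0+v\otimes\psi_i^1)$ first by (3) and then by (6) gives

$$\bar P\big(u\ell_{\psi_i^0}+v\ell_{\psi_i^1}\big)=\bar\Pi\Big(Q\mapsto Q^n\big(b_i^0(Q)u+b_i^1(Q)v\big)\Big).$$

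The function inside $\bar\Pi$ lies between the maximum and the sum of $b_i^0\widehat u$ and $b_i^1\widehat v$. It therefore differs from their sum by at most $\|u+v\|_\infty\min(b_i^0,b_i^1)$, which is negligible by (12). By (11), we may also replace $\widehat u$ and $\widehat v$ by the constants $\widehat u(R_0)$ and $\widehat v(R_1)$. In the limit,

$$\bar P(u\ell^0+v\ell^1)=H\big(\widehat u(R_0),\widehat v(R_1)\big).$$

Taking $v=0$ gives $\bar P(u\ell^0)=\widehat u(R_0)$. Since $R_0$ is positive, $\ell^0$ vanishes on no ball, so it has no zero. The same holds for $\ell^1$. Replacing $u,v$ by $u/\ell^0,v/\ell^1$ now gives (9).

Finally, $H\ne\max$. Otherwise (9) and (10) would give $\max\{R_0(A),R_0(A^c)\}=1$ for every $A$. When both $A$ and $A^c$ contain a ball, this contradicts property (ii). Lemma 2 gives (a). ∎

## Proofs of the Proposition and Corollaries

*Proof of the Proposition.* Strict monotonicity gives every history positive credibility. The continuation is therefore regular, and it is spreadable. We prove persistence.

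Let $k$ be the length of $g$. Fix a history $h$ and $u:\mathsf X\to[0,1]$, and set $\psi=u\otimes\mathbf 1_{\{h\}}$ and $\psi'=\mathbf 1_{\{h\}}\otimes u$. Define

$$\Phi=\mathbf 1_{\mathsf X^k\setminus\{g\}}\otimes1+\mathbf 1_{\{g\}}\otimes\psi,$$

and define $\Phi'$ from $\psi'$ in the same way. By (5), $\widehat\psi=\widehat{\psi'}$, hence $\widehat\Phi=\widehat{\Phi'}$.

Apply Lemma 1 to the original model, with the partition into singletons, $m=0$, $\delta=\varepsilon$, and $n$ the number of arguments of $\Phi$. Let $s$ be a calm history.

- If $D_s$ is empty, then $\bar P_s(\Phi)$ and $\bar P_s(\Phi')$ are both within $4n\varepsilon$ of $\widehat\Phi(Q_s)$.
- Otherwise pick $y\in D_s$ and $j$ with $g_j=y$. Both functions lie between $\mathbf 1_{\{x_j\ne y\}}$ and $1$. By spreadability, $\bar P_s(x_j\ne y)\ge Q_s(D_s^c)>1-\varepsilon$.

In both cases $|\bar P_s(\Phi)-\bar P_s(\Phi')|\le8n\varepsilon$. Parts 1 and 2 of Lemma 1, with $\varepsilon\to0$, give $\bar P(\Phi)=\bar P(\Phi')$.

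The map $t\mapsto\bar P(\mathbf 1_{\mathsf X^k\setminus\{g\}}+t\mathbf 1_{\{g\}})$ is strictly increasing, so (3) yields $\bar P_g(\psi)=\bar P_g(\psi')$. That is,

$$Q_{gh}(u)=Q_g(qu),\qquad q(y)=\bar P_{gy}(\{h\})/\bar P_g(\{h\}).$$

For each $A$ and $\varepsilon>0$, the set of $q\ge0$ with $Q_g(q)=1$ and $Q_g(q\mathbf 1_A)\ge\varepsilon$ is compact. On this set $Q_g(q\mathbf 1_{A^c})<1$, by strict monotonicity, so it is bounded away from $1$. There are finitely many sets $A$, and persistence follows. ∎

*Proof of Corollary 1.* The hypothesis implies persistence, so Steps 1 and 2 apply and $K$ contains a positive element $Q$. By property (i), $Q(A)+Q(A^c)=1$ for all $A$.

For a partition $A_1,\dots,A_k$ we have $\sum_j\mathbf 1_{A_j^c}=k-1$, so $k-1\le k-\sum_jQ(A_j)$. With subadditivity, this gives $\sum_jQ(A_j)=1$. If $u=\sum_jc_j\mathbf 1_{A_j}$ with $c_j\in[0,1]$, then

$$1\le Q(u)+Q(1-u)\le\sum_jc_jQ(A_j)+\sum_j(1-c_j)Q(A_j)=1.$$

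Hence $Q(u)=\sum_jc_jQ(A_j)$, and $Q$ is additive. Its weight in (10) is bounded away from zero, so $Q_\varnothing$ is additive. By (10) again, so is every $Q_h$. Lemma 2 applies with $H(s,t)=s+t$. ∎

*Proof of Corollary 2.* An upper expectation satisfies $Q_\varnothing(u+1)=Q_\varnothing(u)+1$. In case (a), this is equality in Minkowski's inequality for a measure of full support. For a non-constant continuous $u$, it forces $p=1$. ∎

*Proof of Corollary 3.* Sufficiency is immediate. Conversely, a sequential model with joint OPM $\bar P$ is regular and exchangeable. For outcomes $a\ne b$, the formula for $\bar P$ gives $\bar P(\{ab,ba\})=2\bar P(\{ab\})>0$. Theorem 3 then forces $p=1$, so $\bar P$ is a probability on each $\mathsf X^n$.

Choose $\theta_k$ with $f(\theta_k)\to1$ and $P_{\theta_k}\to P$. Then $\bar P\ge P^{\otimes n}$, so $\bar P=P^{\otimes n}$. If $f(\theta)>0$, the inequality $f(\theta)P_\theta(a)^n\le P(a)^n$ for all $n$ gives $P_\theta(a)\le P(a)$ for every $a$. Hence $P_\theta=P$. ∎
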